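# Distributed $k$-Clustering with Exactly $z$ Outliers on Independent Data: The Price Is the Aspect Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast distributed algorithms for $k$-clustering with $z$ outliers discard $(1+\epsilon)z$ points, because discarding exactly $z$ takes $\Omega(z)$ communication and $\Omega(z^2)$ time in the worst case. We study independent data: i.i.d. samples from an arbitrary distribution with $z\le n/2$, or arbitrary datasets in which each point is lost independently with a small constant probability. On such data both barriers are governed by the aspect ratio $\Delta$.

We give $O(1)$-approximation algorithms for the $(k,z)$-center/median/means problems that use $k$ centers, exactly $z$ outliers and polylogarithmically many rounds. On independent data, with probability $0.99$, the communication cost on $m$ machines is $\tilde O(mk^{3/2}\sqrt z\log\Delta)$ for any partition. For a random partition it is $\tilde O(m^2k^3\log^2\Delta)$, which has no polynomial dependence on $z$. For $(k,z)$-center, the sequential running time is $\tilde O(nk+k^3z\log^2\Delta)$.

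We also prove that the dependence on $z$ and $\Delta$ in all three bounds is optimal up to polylogarithmic factors, until the worst-case bounds are reached. The lower bounds use $k=2$, $n=\Theta(z)$, at most polylogarithmically many machines, and $\log\Delta\ge\log^7 z$.

## 1. Introduction

In clustering with outliers (Charikar et al., 2001), we choose $k$ centers and discard $z$ of the $n$ data points so as to minimize the center, median or means cost of the rest. All three problems have polynomial-time constant approximations (Charikar et al., 2001; Chen, 2008; Krishnaswamy et al., 2018). In the distributed setting, the points are stored on $m$ machines that communicate with a coordinator.

With exactly $z$ outliers, Guha et al. (2017) achieved communication cost $\tilde O(mk+z)$ for the center and median objectives. Li and Guo (2018) showed that $\Omega(z)$ bits are necessary even for two machines. Recent robust coresets likewise have size at least linear in $z$ (Huang, Li & Wu, 2026). There is a similar barrier for running time, since any approximation needs $\Omega(z^2)$ distance queries (Indyk, 1999; Grunau & Rozhoň, 2022).

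These barriers led to algorithms that discard $(1+\epsilon)z$ points (Li & Guo, 2018; Grunau & Rozhoň, 2022). Their communication cost does not grow with $z$, but it depends on $\log\Delta$. Huang et al. (2023), motivated by instances with $\Delta$ as large as $2^{n^{o(1)}}$, removed this dependence for $(k,z)$-center while keeping the local running time linear. They extended the result to median and means on randomly partitioned data.

Both Li and Guo (2018) and Huang et al. (2023) evaluate their $(k,z)$-center algorithms with exactly $z$ points removed, and both report good solutions. Their theorems do not cover this use. It raises two questions. Are the extra outliers needed on typical data? If they are not, can the aspect ratio still be removed? Earlier work beyond the worst case assumes structure in the clusters, such as approximation stability (Awasthi et al., 2019). We assume nothing about the clusters.

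### 1.1. Our Contribution

We call a dataset $P$ *independent* if it arises in one of two ways.

- **Sampling model.** $P$ consists of $n$ independent draws from an arbitrary distribution, and $z\le n/2$. Here we set $\sigma=1$ and $N=n^3$.
- **Loss model.** An adversary fixes a multiset $V$ of $N\ge z$ points. Each point is deleted independently with probability $\sigma\in(0,1/2]$, and $P$ is what remains.

The algorithms know neither the distribution, nor $V$, nor $\sigma$. A partition is *random* if each point goes to an independent, uniformly chosen machine. The notations $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors in $n$, $N$, $m$ and $\log\Delta$. They do not hide powers of $\log\Delta$.

**Theorem 1.1.** *For each of the distributed $(k,z)$-center/median/means problems, there is a polynomial-time algorithm with $O(\log n\log\log(n\Delta))$ rounds that, on every dataset, outputs with high probability an $O(1)$-approximate solution with at most $k$ centers and exactly $z$ outliers.*

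*Let $\delta\in(0,1)$ and $\Gamma=k^{3/2}\log\Delta/(\delta\sqrt\sigma)$. If the data are independent, then with probability at least $1-\delta$ over the data, the following bounds hold with high probability.*

1. *For any partition, the communication cost is $\tilde O(m\Gamma\sqrt z)$.*
2. *For a random partition, a variant with the same guarantee has communication cost $\tilde O(m^2\Gamma^2)$.*
3. *For $(k,z)$-center, the total running time of all parties, apart from handling messages, is $\tilde O(nk+\Gamma^2z)$. With $m=1$, this is also a sequential running time.*

For constant $\sigma,\delta$ and polynomially bounded $\Delta$, the dependence on $z$ thus drops from linear to polylogarithmic for communication under a random partition. For the running time of $(k,z)$-center, it drops from quadratic to near-linear. The next theorem shows that the powers of $z$ and of $\log\Delta$ are the right ones.

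**Theorem 1.2.** *Let $k=2$, let $z$ be sufficiently large, and let $\log\Delta\ge\log^7z$. Fix one of the three objectives and one of the two data models. Suppose an algorithm outputs a $z$-approximate solution with exactly $z$ outliers, with probability at least $2/3$, on all independent data of size $n=\Theta(z)$. Then it requires*

1. *$\tilde\Omega(\min\{z,\sqrt z\log\Delta\})$ bits under arbitrary partitions, with $m=2$;*
2. *$\tilde\Omega(\min\{z,\log^2\Delta\})$ bits under a random partition, with $m=\lceil\ln^3z\rceil$;*
3. *$\tilde\Omega(\min\{z^2,z\log^2\Delta\})$ queries, if it accesses the points through a distance oracle.*

The first term in each minimum is also attained (Section 4.1; for time, by $(k,z)$-center). Consider three properties: exactly $z$ outliers, communication with no polynomial dependence on $z$, and communication independent of $\Delta$. For $(k,z)$-center on independent, randomly partitioned data, any two can be achieved (Table 1). By Theorem 1.2, all three cannot.

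*Table 1. Constant approximations for distributed $(k,z)$-center, for constant $\sigma$ and $\delta$.*

| Outliers | Data, partition | Communication | Reference |
|---|---|---|---|
| $(1+\epsilon)z$ | any, any | $O(m(k+\log\Delta)/\epsilon)$ | (Li & Guo, 2018) |
| $(1+\epsilon)z$ | any, any | $O(m^3k\log(mk)/\epsilon^2)$ | (Huang et al., 2023) |
| $z$ | any, any | $\tilde O(mk+z)$ | (Guha et al., 2017) |
| $z$ | independent, any | $\tilde O(mk^{3/2}\sqrt z\log\Delta)$ | Theorem 1.1 |
| $z$ | independent, random | $\tilde O(m^2k^3\log^2\Delta)$ | Theorem 1.1 |

The upper bounds rest on a structural theorem. Let $OPT_y$ be the optimal cost with $y$ outliers. Define the *plateau width* $\tau$ of $P$ as the largest integer $t\in[0,z/4]$ such that
$$OPT_{z-t}\le 32\,OPT_{z+t}.$$

**Theorem 1.3.** *There is a constant $c>0$ such that, for independent data, each of the three objectives, and $L=k\ln N$, with probability at least $1-\delta$,*
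$$\tau\ \ge\ \frac{c\,\delta\sqrt{\sigma z}}{\sqrt L\,\log(N\Delta)}-L .$$

This theorem also applies to existing algorithms. If $1\le t\le\tau$, run any $(\alpha,1+\epsilon)$-approximation with budget $z-t$ and $\epsilon=t/z$. The result is an $O(\alpha)$-approximation with $z$ outliers, in the same number of rounds. However, $1/\epsilon$ is then of order at least $\sqrt z$, so the earlier algorithms do not give parts 2 and 3 of Theorem 1.1. Sections 4 and 5 supply the sampling methods needed, and they adapt to the unknown $\tau$.

## 2. Preliminaries

Let $P$ be a multiset of $n$ points in a metric space $(\mathcal X,d)$ whose nonzero distances lie in $[1,\Delta]$, where $\Delta\ge2$ is known. Let $B(C,r)$ be the set of points within distance $r$ of $C$. All cardinalities count multiplicity.

Let $p=\infty,1,2$ for center, median and means, respectively. For a multiset $X$, let $\mathrm{cost}_y(X,C)$ be the $\ell_p$ norm of the $|X|-y$ smallest values $d(x,C)$, $x\in X$. It is $0$ if $y\ge|X|$. For means this is the square root of the usual cost, which only changes constants. Let
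$$OPT_y=\min_{C\subseteq P,\ |C|\le k}\mathrm{cost}_y(P,C).$$
Every nonzero cost is at least $1$.

**Fact 2.1.** *Replacing each center by its nearest point of $X$ at most doubles $d(x,C)$ for every $x\in X$.*

**Lemma 2.2 (Bernstein's inequality).** *Let $Y$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$ and variance at most $v$. Then*
$$\Pr[|Y-\mu|\ge D]\le2\exp\left(-\frac{D^2}{2v+2D/3}\right).$$
*One may take $v=\mu$. In particular, for $\eta\in(0,1]$ and $x>0$,*
$$\Pr[|Y-\mu|>\eta\mu+3x/\eta]\le2e^{-x}.\tag{1}$$

With $v=\mu$, these bounds also hold for Poisson variables and for sums of negatively associated $[0,1]$-valued variables (Dubhashi & Ranjan, 1998). The entries of independently and uniformly permuted vectors are negatively associated (Joag-Dev & Proschan, 1983).

We use two sequential algorithms.

**Lemma 2.3** (Charikar et al., 2001; in the form of Li & Guo, 2018, Theorem 2.1). *Given a weighted set $Q\subseteq P$, a radius $\rho$ and a target weight, a greedy algorithm does one of the following in $O(|Q|^2)$ time. It finds at most $k$ points of $Q$ whose balls of radius $4\rho$ cover the target weight, or it correctly reports that no $k$ balls of radius $\rho$ centered in $P$ do so.*

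**Lemma 2.4** (Krishnaswamy et al., 2018). *Metric $k$-median and $k$-means with outliers have polynomial-time $\alpha_0$-approximations, for a constant $\alpha_0$, that respect both the number of centers and the number of outliers.*

Let $\Lambda=c_0\ln(nm\log(2\Delta))$ for a large constant $c_0$. Each subroutine fails with probability $e^{-\Omega(\Lambda)}$, so the whole algorithm fails with probability at most $1/n$. We use "with high probability" for both bounds.

**Computation Model.** We use the coordinator model of Li and Guo (2018), in which only the centers are output. Communication is counted in words. A word holds one point or $O(\Lambda)$ bits, and evaluating a distance takes unit time. The lower bounds count bits and allow any number of rounds.

## 3. Stability of the Optimal Cost on Independent Data

For a fixed radius, consider the least number of points that $k$ balls can leave uncovered. If the optimal radius drops sharply near budget $z$, then this number is close to $z$ at one of $O(\log\Delta)$ scales. We show that it is spread over a range of roughly $\sqrt z$ values, so this is unlikely. The difficulty is that the best balls depend on the data.

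In the sampling model, first draw a multiset $V$ of $N=n^3$ points from the distribution. Then draw $P$ uniformly from $V$ with replacement. With probability at least $1-1/n$ no index repeats, and conditioned on this event $P$ has the correct law. We use this finite version in the two lemmas below, so both models have a fixed ground set $V$.

**Lemma 3.1.** *Let $\mathcal U$ be a fixed nonempty family of at most $e^L$ subsets of $V$, where $L\ge1$, and let $g(P)=\min_{U\in\mathcal U}|U\cap P|$. For every integer $j\ge1$, with $j\le3n/4$ in the sampling model,*
$$\Pr[g(P)=j]=O\left(\sqrt{L/(\sigma j)}\right).$$

This is a discrete inequality of the type proved by Nazarov (2003). Our proof adapts the argument of Kane (2014) for intersections of halfspaces. The closest statement we know is the Littlewood–Offord theorem for polytopes of O'Donnell et al. (2019). For $\sigma=1/2$ and sets of size $\Theta(j)$, it gives $O(\sqrt{NL}/j)$. We need the bound in terms of $j$ alone, because the outliers may be a tiny part of the data.

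The median and means costs are not counts, but they can be bounded on both sides by counts.

**Lemma 3.2.** *Let $r\ge0$, $L=k\ln N$, and let $t\ge5L$ be an integer. There is a family $\mathcal U$ of at most $e^L$ subsets of $V$, not depending on $P$, such that with probability at least $1-2/N$ the following hold for all $y$:*

- *if $OPT_y\le r$, then $g(P)\le y+t$;*
- *if $g(P)\le y$, then $OPT_y\le12r$.*

Theorem 1.3 follows by a union bound over the scales $r$. The proofs are in Appendix A.

## 4. Algorithm for Distributed $(k,z)$-Center with Exactly $z$ Outliers

Sections 4.1 and 4.2 apply to all three objectives, and Section 4.3 treats $(k,z)$-center. The proofs are in Appendix B.

### 4.1. Filtering

We first reduce the number of points that need individual treatment to $O(z)$. We use successive sampling (Mettu & Plaxton, 2004; Chen et al., 2018).

Start with $R=P$. While $|R|>8z$, do the following.

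1. Sample each point of $R$ with probability $\min\{1,8k\Lambda/|R|\}$, and broadcast the sample.
2. By binary search, find the least $\theta\in\{0,1,2,4,\dots\}$ such that at least half of $R$ is within distance $\theta$ of the sample.
3. Move those points to their nearest sampled points, and delete them from $R$.

Let $\bar P$ be the dataset after all moves. From now on, $R$ denotes the final set of at most $8z$ unmoved points.

**Lemma 4.1.** *With high probability, filtering takes $\tilde O(mk)$ words and $\tilde O(nk)$ time, and the moved points occupy $\tilde O(k)$ locations. The coordinator learns these locations, their weights, and a number $b\le64\,OPT_z$ that bounds the $\ell_p$ norm of the displacements. In particular, $|\mathrm{cost}_y(P,C)-\mathrm{cost}_y(\bar P,C)|\le b$ for all $y$ and $C$.*

Sending $R$ to the coordinator and solving $\bar P$ by Lemma 2.3 or 2.4 already gives an $O(1)$-approximation with $z$ outliers. We call this the *direct method*. It takes $\tilde O(mk+z)$ words, and $\tilde O(nk+z^2)$ time for $(k,z)$-center.

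### 4.2. Searching for a Plateau

Let $y\le z$, let $r\ge b$ be positive, and let $t$ be a power of two in $[12k\Lambda,z/4]$. A *test* with parameters $(y,t,r)$ either rejects, or accepts and returns $C\subseteq P$ with $|C|\le k$. For a constant $A$, which we take to be a power of two, it must satisfy the following with high probability.

- **(T1)** If $OPT_y\le r$, it accepts.
- **(T2)** If it accepts, then $\mathrm{cost}_{y+t}(P,C)\le Ar$.

A test with budget $z$ gives a lower bound on $OPT_z$. A test with budget $z-t$ gives a solution with $z$ outliers. Algorithm 1 halves $t$ until the two agree up to a constant factor.

> **Algorithm 1** Plateau Search
>
> **Input:** a partition of $P$ among $m$ machines, and parameters $k,z$.
> **Output:** a set $C\subseteq P$ of at most $k$ centers.
>
> 1. Run the filtering. Let $r_0$ be the least power of two that is at least $\max\{b,1/(128A^2)\}$.
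> 2. For each power of two $t\in[12k\Lambda,z/4]$, in decreasing order:
>    - (a) By binary search over powers of two $r\ge r_0$, find $r$ such that test $(z,t,r)$ accepts, and either $r=r_0$ or test $(z,t,r/2)$ rejects.
>    - (b) If test $(z-t,t,32Ar)$ accepts, return its centers.
> 3. Return the result of the direct method.

**Lemma 4.2.** *On every dataset, with high probability, Algorithm 1 returns an $O(1)$-approximate solution with $z$ outliers. Every $t$ that it uses is at least $(\tau+k)/3$, and it reaches step 3 only if $\tau<24k\Lambda$.*

### 4.3. A Multilevel Sampling Test

A large cluster is easy to find, but counting it to within $t$ takes many samples. A small cluster is hard to find but cheap to count. We treat each size separately, in the spirit of multilevel Monte Carlo (Giles, 2008), so that the product of the two sample sizes is the same at every level. As in Ding et al. (2019) and Huang et al. (2023), candidate centers are sampled uniformly from the points not yet covered.

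Let $W_j=8z/2^j$, and let $J$ be the least integer with $kW_J\le t/4$. For $1\le j\le J$, set
$$t'=\frac t{8J},\qquad \eta_j=\frac{t'}{kW_{j-1}},\qquad q_j=\min\left\{1,\frac{3k\Lambda}{\eta_jt'}\right\}.$$
Note that $\eta_j\le1$ and $W_j\ge\Lambda$.

> **Algorithm 2** Test for $(k,z)$-center
>
> **Input:** the result of filtering, and parameters $y,t,r$.
> **Output:** at most $k$ centers, or "reject".
>
> 1. For each $j\in[J]$, form $S_j$ by sampling each point of $R$ with probability $\Lambda/W_j$. The *level* of $x\in R$ is the least $j$ with $d(x,S_j)\le2r$, or $\infty$ if there is none.
> 2. Let $Q$ be the weighted set of moved points.
> 3. For each $j\in[J]$, form $T_j$ by sampling each point of $R$ with probability $q_j$. For each $x\in T_j$ of level $j$, add to $Q$ the weight $1/((1+\eta_j)q_j)$ at the point of $S_j$ nearest to $x$.
> 4. Apply Lemma 2.3 to $Q$ with radius $3r$ and target $n-y-5t/8$. Accept if it returns centers.

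The factor $1/(1+\eta_j)$ deliberately underestimates the weights. This keeps (T2) valid for balls of radius $14r$, although only balls of radius $r$ are known to contain few points of each level.

**Lemma 4.3.** *Algorithm 2 is a test for any $A\ge14$. With high probability, it takes $O(1)$ rounds, $\tilde O(z+k^2z^2/t^2)$ time apart from handling messages, and $\tilde O(mkz/t)$ words. Under a random partition, it can be implemented with $\tilde O(mk+m^2k^2z/t^2)$ words.*

## 5. Extension to the $k$-Median/Means Problems with Outliers

Only the test changes. We divide $R$ into rings around sampled points, as in Chen (2009) and Grunau and Rozhoň (2022). Each ring is then replaced by a weighted sample with exactly the same total weight. Apart from a few points close to each center, all points of a ring can be treated alike, so only those few contribute sampling error.

Let $u$ be an integer with $1\le u\le t/(12k\Lambda)$. Put $W=\lfloor t^2/(48uk^2\Lambda)\rfloor$ and $H=212\alpha_0$.

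> **Algorithm 3** Test for $(k,z)$-median/means
>
> **Input:** the result of filtering, and parameters $y,t,r,u$.
> **Output:** at most $k$ centers, or "reject".
>
> 1. Form $S$ by sampling each point of $R$ with probability $\Lambda/W$.
> 2. Put all $x\in R$ with $d(x,S)>2Hr$ into one *far* group. Group the other points by the pair $(\pi(x),a(x))$. Here $\pi(x)$ is the nearest point of $S$, and $a(x)$ is the least number $2^ir/n$, $i\ge0$, that is at least $d(x,S)$.
> 3. For each group $G$, fix $|G|$ integers in $[0,u]$ with sum $|G|$. Assign them to the points of $G$, in uniformly random order, as weights $w(x)$.
> 4. Let $P'$ be $\bar P$ with each $x\in R$ repeated $w(x)$ times. Apply Lemma 2.4 to $P'$ with $y+t/2$ outliers. Accept if the cost is at most $30\alpha_0r$.

**Lemma 5.1.** *Algorithm 3 is a test for any $A\ge H$. With high probability, it can be implemented in $O(1)$ rounds and polynomial time with $\tilde O(mkz/t)$ words. Under a random partition, $\tilde O(mk+m^2k^2z/t^2)$ words suffice.*

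Lemma 5.1 and Theorem 1.1 are proved in Appendix C.

## 6. Lower Bounds in Terms of the Aspect Ratio

Independence blurs the outlier budget by about $\sqrt z$. We spread about $\log\Delta$ distance scales across this range. Wherever the budget falls, wasting about $\sqrt z/\log\Delta$ outliers then costs a whole scale.

Let
$$h=\min\left\{\lfloor\sqrt z\rfloor,\left\lfloor\frac{\ln(\Delta/2)}{3\ln z}\right\rfloor\right\},\qquad \beta=\left\lceil\frac{\sqrt z\ln^2z}h\right\rceil,\qquad z_0=z-\frac{h\beta}2 .$$
For large $z$, we have $h\ge\ln^5z$ and $\beta\ge\ln^2z$.

The metric is a weighted star with hub $o$. It has $h$ *rungs*, which are leaves at distances $1,z^3,\dots,z^{3(h-1)}$ from $o$. It also has *far leaves*, all at distance $z^{3h}$ from $o$. One far leaf is *special*, and the others are *ordinary*.

Each location receives an independent Poisson number of points. The mean is $3z$ at the hub and $\beta$ at each rung. The means at the ordinary leaves sum to $z_0$, and the mean at the special leaf is $o(z)$.

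**Lemma 6.1.** *Suppose that, with probability $1-o(1)$, the special leaf holds at least $8\beta$ more points than every ordinary leaf. Then, with probability $1-o(1)$, every $z$-approximate solution with $k=2$ and $z$ outliers has a center at the special leaf.*

We hide the special leaf in three ways: by set disjointness, as in Li and Guo (2018); by a small bias in one coordinate (Shamir, 2014; Braverman et al., 2016); and by a hidden set of coinciding points, as in Indyk (1999). The proofs of Lemma 6.1 and Theorem 1.2 are in Appendix D.

## 7. Conclusion

On independent data, extra outliers can be exchanged for a dependence on the aspect ratio. We determined the rate of this exchange in $z$ and $\Delta$, up to polylogarithmic factors. Our approximation constants are large, and our algorithms use more than a constant number of rounds. We have not shown that the powers of $k$ and $m$ are optimal. Near-linear time is proved only for $(k,z)$-center, and the lower bound for random partitions is not proved for constant $m$.

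## A. Missing Proofs in Section 3

**Proof of Lemma 3.1.** Order the family $\mathcal U$. For a multiset $X$ over $V$, let $U(X)$ be the first set that attains $g(X)$. Let $F(X)=U(X)$ if $g(X)<j$, and $F(X)=\emptyset$ otherwise. For every $v\in V$,
$$\mathbf 1[g(X)=j-1,\ g(X+v)=j]\ \le\ \mathbf 1[v\in F(X)]-\mathbf 1[v\in F(X+v)].\tag{2}$$
There are three cases.

- If $g(X)\ge j$, all terms vanish.
- If $g(X)<j$ and $v\notin U(X)$, then adding $v$ changes neither $g$ nor the first minimizer. Again all terms vanish.
- If $g(X)<j$ and $v\in U(X)$, the right side is nonnegative, and it equals $1$ when $g(X+v)=j$.

Let $Y$ be the number of points $v\in P$ with $g(P-v)=j-1$ and $g(P)=j$. If $g(P)=j$, all $j$ points of $U(P)\cap P$ are counted. Write $\psi(X)=|F(X)\cap X|=g(X)\mathbf 1[g(X)<j]$. Summing (2) over $v\in P$, with $X=P-v$, gives
$$j\Pr[g(P)=j]\ \le\ \mathbb EY\ \le\ \mathbb E\sum_{v\in P}\mathbf 1[v\in F(P-v)]-\mathbb E\psi(P).\tag{3}$$
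For a fixed set $U$, let $\mu(U)=\mathbb E|U\cap P|$. Put $D(X)=\mu(F(X))-\psi(X)$.

*Loss model.* The presence of $v$ is independent of $P\setminus\{v\}$. So the first term on the right of (3) equals $\frac{1-\sigma}\sigma\mathbb E|F(P)\setminus P|$. Since $\mu(U)=(1-\sigma)|U|$, we obtain $\mathbb EY\le\mathbb ED(P)/\sigma$.

*Sampling model.* Let $P^-$ consist of the first $n-1$ draws. By symmetry, the first term on the right of (3) equals $\mathbb E\mu(F(P^-))$. Adding the last draw decreases $\psi$ only if $g$ passes from $j-1$ to $j$. This has probability $\mathbb EY/n$, and the decrease is $j-1\le3n/4$. Thus $\mathbb E\psi(P)\ge\mathbb E\psi(P^-)-\frac34\mathbb EY$, and (3) gives $\mathbb EY\le4\,\mathbb ED(P^-)$.

It remains to bound $D(X)$, where $X=P$ in the loss model and $X=P^-$ in the sampling model. The count $|U\cap X|$ has mean at least $\mu(U)-1$ and variance at most $\sigma\mu(U)$. Let $x=L+s$ with $s\ge0$. By Lemma 2.2, with probability at least $1-2e^{-s}$, every $U\in\mathcal U$ satisfies
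$$\mu(U)-|U\cap X|\le\sqrt{2\sigma\mu(U)x}+2x.$$
Since $\mu(F(X))\le j+D(X)$, this implies $D(X)=O(\sqrt{\sigma jx}+x)$. Integrating over $s$ gives $\mathbb ED(X)\le O(\sqrt{\sigma jL}+L)$. By (3),
$$\Pr[g(P)=j]=O\left(\sqrt{\frac L{\sigma j}}+\frac L{\sigma j}\right).$$
The second term can be dropped, because the lemma is trivial when $L>\sigma j$. ∎

**Proof of Lemma 3.2.** We define one set $U_C$ for each nonempty $C\subseteq V$ with $|C|\le k$. There are at most $N^k=e^L$ such sets. If $p=\infty$ or $r=0$, take $U_C=V\setminus B(C,r)$. Both claims then follow from the definitions and Fact 2.1.

Now let $p\in\{1,2\}$ and $r>0$. Let $\nu\le1$ be the expected multiplicity in $P$ of a point of $V$, and put $f(v)=t\,d(v,C)^p/r^p$. Sort $V$ by increasing $f$. Let $I_C$ be the longest prefix such that
$$f(v)\le1\ \text{ for all }v\in I_C\qquad\text{and}\qquad \mu_C:=\nu\sum_{v\in I_C}f(v)\le4t.$$
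Let $U_C=V\setminus I_C$ and $Y_C=\sum_{v\in P\cap I_C}f(v)$.

By Lemma 2.2, $\Pr[|Y_C-\mu_C|\ge2t]\le2e^{-3t/7}$. Since $t\ge5L$, with probability at least $1-2/N$ we have $|Y_C-\mu_C|<2t$ for all $C$. Assume this event.

Suppose $g(P)\le y$, so that $|U_C\cap P|\le y$ for some $C$. Since $Y_C<6t$, we have $\mathrm{cost}_y(P,C)\le6r$. Fact 2.1 gives $OPT_y\le12r$.

Suppose $OPT_y\le r$, and let $C$ be optimal. Its inliers can be taken to be a prefix of $P$ in the sorted order, and their $f$-values sum to at most $t$. There are two cases.

- If every point of $U_C$ has $f>1$, then at most $t$ inliers lie in $U_C$.
- Otherwise, the prefix $I_C$ was ended by the second condition. Then $\mu_C>4t-1\ge3t$, so $Y_C>t$. An inlier in $U_C$ would force all of $P\cap I_C$ to be inliers, which is impossible.

In both cases, $|U_C\cap P|\le y+t$. ∎

**Proof of Theorem 1.3.** We show that, for every $s>0$,
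$$\Pr[\tau<s]=O\left((s+L)\log(N\Delta)\sqrt{L/(\sigma z)}\right).\tag{4}$$
The theorem follows by choosing $s$ so that the right side equals $\delta$. It is trivial if that value is not positive.

Let $t=\lceil s+5L\rceil$. If $t>z/4$, then (4) is trivial. Otherwise, consider the $O(\log(N\Delta))$ values $r\in\{0,1,2,4,\dots\}$ up to $2N\Delta$. Let $g_r$ be the function given by Lemma 3.2 for $r$ and $t$.

The interval $(z-t,z+2t]$ contains $3t$ integers, all in $[3z/4,3z/2]$. By Lemma 3.1, except with the probability in (4), no $g_r(P)$ lies in this interval. That bound also absorbs the failure probabilities of Lemma 3.2 and the error $1/n$ of the finite sampling model.

Take the least $r$ in the list with $r\ge OPT_{z+t}$, so that $r\le2\,OPT_{z+t}$. Then $g_r(P)\le z+2t$, and therefore $g_r(P)\le z-t$. Hence $OPT_{z-t}\le12r\le24\,OPT_{z+t}$, and $\tau\ge t\ge s$. ∎

## B. Missing Proofs in Section 4

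**Proof of Lemma 4.1.** There are $O(\log n)$ iterations, each with $O(k\Lambda)$ sampled points with high probability. This gives the resource bounds.

Let $C^*$ be optimal for $z$ outliers, with inlier distances $a_1\ge a_2\ge\cdots$. Write $a(x)=a_{\lceil x\rceil}$. Consider iteration $i$, with $|R|=M_i>8z$ and threshold $\theta_i>0$.

With high probability, for each $c\in C^*$, the $\lceil M_i/(8k)\rceil$ points of $R$ nearest to $c$ include a sampled point. So all but $M_i/8$ points $x\in R$ are within distance $2d(x,C^*)$ of the sample. By the minimality of $\theta_i$, more than $M_i/2$ points are farther than $\theta_i/2$ from the sample. At most $z<M_i/8$ of these are outliers. Thus more than $M_i/4$ inliers have $d(x,C^*)>\theta_i/4$, and $\theta_i\le4a(M_i/4)$.

For $p=\infty$, every displacement is therefore at most $4\,OPT_z$. For finite $p$, the intervals $(M_i/8,M_i/4]$ are disjoint, because $M_{i+1}\le M_i/2$. Summing over the iterations with $\theta_i>0$,
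$$\sum_iM_i\theta_i^p\ \le\ 8\cdot4^p\sum_i\int_{M_i/8}^{M_i/4}a(x)^p\,dx\ \le\ 8\cdot4^p\,OPT_z^p .$$
So the displacements have norm at most $32\,OPT_z$. Each machine reports its own norm, rounded up to a power of two if nonzero, and $b$ is the norm of these reports. The last claim follows from the triangle inequality for $\ell_p$. ∎

**Proof of Lemma 4.2.** By (T1), any guess $r\ge n\Delta$ is accepted. So, after filtering, only $O(\log n\log(n\Delta))$ triples $(y,t,r)$ can occur. Give each triple its own coins, and assume that all these tests satisfy (T1) and (T2). Since $R$ and $\bar P$ do not depend on the partition, this union bound also covers the reuse of one random partition.

In step 2(a), (T1) gives $r\le\max\{r_0,2\,OPT_z\}$. By (T2), a solution returned in step 2(b) satisfies
$$\mathrm{cost}_z(P,C)\le32A^2r\le\max\{2^{12}A^2\,OPT_z,\ 1/2\}.$$
A cost below $1$ is zero, so this is an $O(1)$-approximation. Step 3 gives an $O(1)$-approximation by Lemma 4.1 and Fact 2.1.

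In step 2(a), (T2) also gives $OPT_{z+t}\le Ar$. If $t\le\tau$, then $OPT_{z-t}\le32Ar$, and step 2(b) accepts by (T1). So every $t$ that is used exceeds $\tau/2$. Since also $t\ge k$, we get $t\ge(\tau+k)/3$. Finally, if $\tau\ge24k\Lambda$, the loop contains a value $t\le\tau$, and step 3 is not reached. ∎

**Proof of Lemma 4.3.** Condition on $S_1,\dots,S_J$, and let $R_j$ be the set of points of level $j$. For a fixed $E\subseteq R_j$, let
$$\omega(E)=\frac{|E\cap T_j|}{(1+\eta_j)q_j}$$
be the weight that $E$ contributes to $Q$. By (1) with $x=k\Lambda$, with probability at least $1-2e^{-k\Lambda}$,
$$(1-2\eta_j)|E|-t'\ \le\ \omega(E)\ \le\ |E|+t'.\tag{5}$$
If $q_j=1$, this always holds. By a union bound, (5) holds with high probability for all sets $R_j\cap B(C,r)$ and $R_j\cap B(C,14r)$ with $C\subseteq P$ and $|C|\le k$. Every contribution to $Q$, including that of a moved point, is placed within distance $2r$ of the original point.

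*(T1).* Suppose $B(C^*,r)$ contains at least $n-y$ points of $P$, and let $c\in C^*$. If $|R\cap B(c,r)|>W_j$, then with high probability $S_j$ meets this set, and all its points have level at most $j$. Hence, for every $j$ with $0\le j\le J$, at most $kW_j$ points of $R\cap B(C^*,r)$ have level greater than $j$. For $j=0$ this follows from $|R|\le W_0$.

So at most $kW_J\le t/4$ of these points have level $\infty$. By (5), those of level $j$ lose weight at most $2\eta_jkW_{j-1}+t'=3t'$. The weight of $Q$ within distance $3r$ of $C^*$ is therefore at least
$$n-y-t/4-3Jt'=n-y-5t/8,$$
and the test accepts.

*(T2).* If the test returns $C$, then $Q$ has weight at least $n-y-5t/8$ within distance $12r$ of $C$. This weight comes from points of $B(C,14r)$. By (5), it is at most $|P\cap B(C,14r)|+t/8$. Hence $\mathrm{cost}_{y+t}(P,C)\le14r$.

*Time and communication.* With high probability, $|S_1|+\dots+|S_j|=O(\Lambda2^j)$ and $|T_j|=O(zq_j+\Lambda)$. Only the distances from $T_j$ to $S_1\cup\dots\cup S_j$ are needed. We have
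$$q_j2^j\le\frac{48k^2\Lambda z}{t'^2}\qquad\text{and}\qquad 2^J=O(kz/t).\tag{6}$$
So there are $\tilde O(k^2z^2/t^2)$ such distances. Also $|Q|=\tilde O(kz/t)$, so step 4 obeys the same time bound. Drawing the samples takes $\tilde O(z)$ time. Broadcasting all $S_j$, and collecting from each machine one count per point of each $S_j$, takes $\tilde O(mkz/t)$ words.

*Random partition.* If $\Lambda/W_J>1/(2m)$, then $t=O(mk\Lambda)$, and the bound just proved is already $\tilde O(m^2k^2z/t^2)$. Otherwise, call level $j$ *public* if $q_j>1/(2m)$. The public levels form an initial segment, and they are run as above. By (6), they have $2^j=\tilde O(mk^2z/t^2)$, so they cost $\tilde O(m^2k^2z/t^2)$ words.

Machine 1 runs the other levels alone. It marks each of its points of $R$ with probability $1/2$, so each point of $R$ is marked independently with probability $1/(2m)$. It forms $S_j$ by keeping each marked point with probability $2m\Lambda/W_j$. It forms $T_j$ by keeping each marked point with probability $q_j$, and each of its unmarked points of $R$ with probability $(2m-1)q_j$.

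Each $S_j$ has the required distribution. Given the marked set and all the sets $S_i$, each unmarked point lies on machine 1 independently with probability $1/(2m-1)$. So each $T_j$ has the required conditional distribution. The analysis above used only these two facts and union bounds. Finally, machine 1 receives the rest of $Q$, runs step 4, and sends back the answer. ∎

## C. Missing Proofs in Section 5

**Proof of Lemma 5.1.** Note that $W\ge\Lambda$. For $c\in P$, let $E_c$ consist of the $W$ points of $R$ nearest to $c$, or of all of $R$ if $|R|<W$. With high probability, $S$ meets every $E_c$ of size $W$. Fix such an $S$. For $C\subseteq P$ with $|C|\le k$, let $E_C=\bigcup_{c\in C}E_c$. Then
$$d(x,S)\le2d(x,C)\qquad\text{for all }x\in R\setminus E_C.\tag{7}$$

*A surrogate distance.* Fix $C$. For a group $G$ with label $(\pi,a)$, let $\phi_G=\min\{a+d(\pi,C),Hr\}$. For the far group, let $\phi_G=Hr$. For $x\in G$, define
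$$\phi(x)=\min\{\phi_G,\ 7d(x,C)+r/n\}.$$
For a moved point $x$ of $\bar P$, define $\phi(x)=\min\{d(x,C),Hr\}$. By the triangle inequality, every $x\in\bar P$ satisfies
$$\min\{d(x,C),Hr\}\le\phi(x)\le7d(x,C)+r/n.\tag{8}$$

We claim that $\phi(x)=\phi_G$ for $x\in G\setminus E_C$. In the far group, (7) gives $d(x,C)>Hr$. In any other group, it gives $a(x)\le r/n+4d(x,C)$ and $d(\pi(x),C)\le3d(x,C)$. The claim follows in both cases.

*Ranks are preserved.* By the claim, each set $\{x\in R:\phi(x)\le\rho\}$ is a disjoint union of whole groups and a subset $E\subseteq E_C$. A whole group has weight equal to its size. For $E$, apply (1) to the negatively associated variables $w(x)/u$, with $\eta=12uk\Lambda/t\le1$ and exponent $k\Lambda$. With probability at least $1-2e^{-k\Lambda}$,
$$\big|w(E)-|E|\big|\le\eta kW+3uk\Lambda/\eta\le t/2 .$$
Take a union bound over all $C$ and the at most $n+1$ distinct sets for each $C$. Then the $i$-th smallest value of $\phi$ on either of $\bar P$ and $P'$ is at most the $(i+t/2)$-th smallest value on the other.

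Combine this with (8). The terms $r/n$ contribute at most $r$ to the norm. So, for $\{X,X'\}=\{\bar P,P'\}$ and every $y'$,
$$\mathrm{cost}_{y'+t/2}(X',C)\le7\,\mathrm{cost}_{y'}(X,C)+r,\quad\text{provided the right side is less than }Hr.\tag{9}$$
The proviso ensures that the truncation at $Hr$ affects none of the selected points of $X'$.

*(T1).* If $OPT_y\le r$, an optimal solution costs at most $2r$ on $\bar P$. By (9), it costs at most $15r$ on $P'$ with $y+t/2$ outliers. By Fact 2.1 and Lemma 2.4, the test accepts.

*(T2).* If the test accepts $C$, then (9) gives $\mathrm{cost}_{y+t}(\bar P,C)\le211\alpha_0r$. Hence $\mathrm{cost}_{y+t}(P,C)\le Hr$.

*Communication.* With high probability, the number of groups is $\tilde O(1+uk^2z/t^2)$. Broadcasting $S$ and collecting the local group sizes costs $m$ times this number.

For an arbitrary partition, take $u=\lfloor t/(12k\Lambda)\rfloor$, and use $\lceil|G|/u\rceil$ nonzero weights in group $G$. The coordinator knows the local sizes, so it can request that many uniformly random members of $G$. It requests $\tilde O(kz/t)$ points in all, and the total cost is $\tilde O(mkz/t)$.

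For a random partition with $2m>t/(12k\Lambda)$, this bound is already $\tilde O(m^2k^2z/t^2)$. Otherwise, take $u=2m$. Send to machine 1 the moved points in weighted form, all group sizes, and every group with fewer than $8m\Lambda$ points. These small groups get unit weights.

With high probability, machine 1 already holds at least $|G|/(2m)$ points of each remaining group $G$. Given these numbers, its shares of the groups are independent uniform subsets. It can therefore choose $\lceil|G|/u\rceil$ random members of each group locally, and run steps 3 and 4. The cost is $\tilde O(mk+m^2k^2z/t^2)$. ∎

**Proof of Theorem 1.1.** Correctness follows from Lemmas 4.2, 4.3 and 5.1. The filtering and the main loop each perform $O(\log n)$ binary searches of $O(\log\log(n\Delta))$ rounds.

Let $\kappa=kz/(\tau+k)$. By Lemma 4.2, every test has $kz/t\le3\kappa$, and the direct method is used only when $z\le25\Lambda\kappa$. So, on every dataset:

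- the communication cost is $\tilde O(mk+m\kappa)$ for any partition;
- it is $\tilde O(mk+m^2\kappa^2/z)$ for a random partition;
- the running time for $(k,z)$-center is $\tilde O(nk+\kappa^2)$.

Finally, $\tau+k\ge(\tau+L)/\ln N$. For independent data, Theorem 1.3 therefore gives $\kappa=\tilde O(\Gamma\sqrt z)$ with probability at least $1-\delta$. Substituting this bound proves all three parts. ∎

## D. Missing Proofs in Section 6

**Proof of Lemma 6.1.** Let $n_0$ be the number of points at ordinary leaves, let $n^*$ be the number at the special leaf, and put $q=z-n_0$. By Lemma 2.2, the following hold with probability $1-o(1)$:

- the hub has more than $2z$ points;
- each rung has at most $2\beta$ points;
- the rungs together have between $0.9h\beta$ and $z$ points;
- $|q-h\beta/2|\le\sqrt z\ln z$.

In particular, $q$ is at least $4\beta$ and at most the number of rung points. Let $\rho_1\ge\rho_2\ge\cdots$ be the distances of the rung points from $o$, followed by zeros.

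Open the hub and the special leaf. Discard the $n_0$ ordinary points and the $q$ farthest rung points. This shows that $OPT_z\le z\rho_{q+1}$.

Now let $C$ avoid the special leaf, and put $i=q-4\beta+1$. We claim that $\mathrm{cost}_z(P,C)\ge\rho_i$. If all centers are far leaves, this holds because some hub point is an inlier. Otherwise, at most one center is a far leaf. Since $n^*\ge8\beta$, the number of non-hub points that coincide with a center is at most
$$\max\{(n^*-8\beta)+2\beta,\ 4\beta\}\le n^*-4\beta .$$
In a star, every other point $x$ has $d(x,C)\ge d(x,o)$. So at least $n_0+n^*+i-(n^*-4\beta)=z+1$ points are at distance at least $\rho_i$ from $C$. This proves the claim.

The $4\beta+1$ positions $i,\dots,q+1$ cannot all belong to one rung. Hence $\rho_i\ge z^3\rho_{q+1}$, and also $\rho_i>0$. The cost of $C$ is thus positive and at least $z^2\,OPT_z$. ∎

We use two known lower bounds.

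**Theorem D.1** (Razborov, 1992). *Two players hold $M$-element subsets of $[4M-1]$ that share at most one element. Deciding with bounded error whether the sets intersect requires $\Omega(M)$ bits.*

**Theorem D.2** (Braverman et al., 2016, Theorem 3.1, with the data processing constant bounded by $1$). *Let $\mu_0,\mu_1$ be distributions with $\mu_1\le c\mu_0$. Let $\Pi_v$ be the transcript of a private-coin blackboard protocol whose $m$ players receive independent inputs $X_1,\dots,X_m\sim\mu_v$. Then the squared Hellinger distance between the laws of $\Pi_0$ and $\Pi_1$ is $O(c+1)\cdot I(X_1,\dots,X_m;\Pi_0)$.*

**Proof of Theorem 1.2.** The Poisson instances of Section 6 belong to both data models. Conditioned on their size $n$, they are i.i.d. samples. They also arise by applying losses of rate $\sigma$ to a Poisson multiset $V$ whose means are larger by the factor $1/(1-\sigma)$. With probability $1-o(1)$, we have $2z\le n\le|V|=O(z)$.

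So, under the hypothesis of Lemma 6.1, the algorithm outputs the special leaf as one of its two centers with probability at least $2/3-o(1)$. If it needs to know $n$, the parties can compute $n$ with $O(m\log z)$ bits, which is negligible below. We stop any run that exceeds the algorithm's cost bound. Note that $h=\tilde\Omega(\min\{\sqrt z,\log\Delta\})$.

*Part 1.* Let $M=\lfloor z/(100\beta)\rfloor$ and $f=z_0/(2M-2)\ge40\beta$. Use $4M-1$ far leaves. Given an instance of Theorem D.1, each player places a Poisson number of points, with mean $f$, at each leaf of its set. The first player also holds the hub and the rungs.

If the sets intersect, call the common leaf special. It has mean $2f$, and the ordinary means sum to $z_0$. With probability $1-o(1)$, all counts at far leaves are within $10\%$ of their means, so Lemma 6.1 applies.

The players check, with $O(\log M)$ more bits, whether an output center lies in both sets. This solves disjointness with one-sided bounded error. The cost is therefore $\Omega(M)=\tilde\Omega(h\sqrt z)$.

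*Part 2.* Use $M=\lfloor z/(2\beta^2)\rfloor=\Theta(h^2/\ln^4z)$ far leaves. Let
$$f=\frac{z_0}{M-1}\ge\beta^2,\qquad \eta=\frac{10\ln z}{\sqrt f}\le\frac{10}{\ln z}.$$
Each ordinary leaf has mean $f$, and a uniformly random special leaf has mean $(1+\eta)f$. With probability $1-o(1)$, all these counts are within $2\sqrt f\ln z$ of their means. The special leaf then leads by at least $6\sqrt f\ln z\ge8\beta$, so Lemma 6.1 applies.

Under a random partition, the counts of all machines at all locations are independent. Let $\lambda=f/m$. A machine's count has law $\mu_0=\mathrm{Poi}(\lambda)$ at an ordinary leaf, and law $\mathrm{Poi}((1+\eta)\lambda)$ at the special leaf. The likelihood ratio at a count $x$ is
$$(1+\eta)^xe^{-\eta\lambda}\le e^{\eta(x-\lambda)},$$
which is at most $e$ when $x\le\lambda+1/\eta$.

Since $\lambda\eta^2\le100/\ln z$, the threshold $\lambda+1/\eta$ exceeds the mean $(1+\eta)\lambda$ by at least $1/(2\eta)$. By Lemma 2.2, a count at the special leaf passes this threshold with probability at most
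$$2\exp\left(-\frac1{16\lambda\eta^2+4\eta/3}\right)=z^{-\Omega(1)}=o(1/m).$$
Let $\mu_1$ be $\mathrm{Poi}((1+\eta)\lambda)$ conditioned on $x\le\lambda+1/\eta$. Then $\mu_1\le3\mu_0$. Using $\mu_1$ at the special leaf changes the success probability by $o(1)$.

Fix the coins so that the success probability, averaged over the special leaf, is at least $0.6$. Let $\Pi_j$ be the transcript when leaf $j$ is special. Let $\Pi_0$ be the transcript when all far leaves have law $\mu_0$.

The transcript determines the output, which names at most two leaves. So the total variation distance between $\Pi_0$ and $\Pi_j$, averaged over $j$, is at least $0.6-2/M\ge1/2$. The average squared Hellinger distance is therefore $\Omega(1)$.

Let $X^j$ be the vector of the machines' counts at leaf $j$. Apply Theorem D.2 for each $j$, treating all other counts as private randomness. This gives
$$\sum_jI(X^j;\Pi_0)=\Omega(M).$$
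The vectors $X^j$ are independent, so the left side is at most the entropy of $\Pi_0$. The cost is therefore $\tilde\Omega(M)=\tilde\Omega(h^2)$.

*Part 3.* Use $z^3$ ordinary leaves, each with mean $z_0/z^3$, and a special leaf with mean $20\beta$. With probability $1-o(1)$, no ordinary leaf has two points, the special leaf has between $10\beta$ and $40\beta$ points, and there are at least $z/2$ far points. So Lemma 6.1 applies.

Present the points in random order, and reveal for free the distance of each point from the hub. Condition on these distances, on the number of special points and on the coins. The special points form a uniformly random subset of the far points. A query gives new information only if it joins two distinct far points, and its answer is zero exactly when both are special.

Consider the run in which every such answer is nonzero. If it makes $T$ queries, one of them joins two special points with probability at most $T(80\beta/z)^2$. One of its two output points is special with probability at most $160\beta/z=o(1)$. If neither event occurs, the actual run coincides with this one and misses the special leaf. Hence $T=\Omega(z^2/\beta^2)=\tilde\Omega(zh^2)$. ∎
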